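# Uniformly Near-optimal Policies Are Cheaper Than Their Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator lets an agent choose where to collect data, and so learn a policy that is near-optimal from every state. The AE-LSVI rule of Li et al. (2023) does this by querying the state whose optimal *value* is least certain. We ask how much of that effort a policy needs. For Matérn kernels of smoothness $\nu>1$ and noisy rewards, we determine the sample complexity of uniform policy identification and of uniform value estimation on each individual MDP, up to logarithms and a factor polynomial in the horizon and norm bound. With local confidence bounds, the AE-LSVI rule is instance-optimal for values. A new rule is instance-optimal for policies. For $\nu>2$, the two complexities differ polynomially on every MDP under almost every quadratic action cost. With $n$ state dimensions, values require $\tilde\Theta(\epsilon^{-2-n/\nu})$ queries, while $\tilde O(\epsilon^{-2-(n-\alpha)/\nu})$ suffice for policies, where $\alpha=\min\{1,\nu-2\}$. On average over the cost, this exponent is sharp.

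## 1 Introduction

Controllers for physical systems are often trained on expensive simulators and deployed in states that cannot be predicted. The learner must therefore spend few queries and still perform well everywhere.

Li et al. (2023) proposed AE-LSVI for this problem. It selects the state where the optimistic and pessimistic values differ most, and queries the optimistic action there. The motivation is that a good policy requires less information than the whole $Q$-function. Existing kernel bounds do not show this saving. For a Matérn kernel with $n$ state and $m$ action dimensions, the best rate is $\tilde O(\epsilon^{-2-(n+m)/\nu})$. It is attained by uncertainty sampling, whose queries ignore all observations (Yeh et al., 2023; Kayal et al., 2025).

The AE-LSVI rule also keeps sampling a state until its value is known, even if its best action is already settled. In this work we ask: *must an agent learn the optimal value everywhere in order to act well everywhere, and if not, exactly how much can it save?*

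**Contributions.** We identify the state-action pairs that a policy learner must examine at each resolution, and call them *contested*. Counting them characterizes the sample complexity of each instance (Theorem 4.1). We then show that, generically, contested pairs have up to one dimension fewer than the state space (Theorem 4.2). No margin, concavity or interior-optimum condition is assumed. In offline contextual Bayesian optimization, we show that changing the stopping rule does not give value-driven sampling this saving (Proposition 5.1).

## 2 Problem Statement

Consider an episodic MDP with states $\mathcal S=[0,1]^n$, actions $\mathcal A=[0,1]^m$, horizon $H$, mean rewards $r_h$ and transitions $P_h$, where $n,m\ge1$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $d=n+m$. We use the usual value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$.

A query $(h,s,a)$ returns a draw from $P_h(\cdot\mid s,a)$ and the reward $r_h(s,a)$ plus independent standard Gaussian noise. Our upper bounds also hold for exact rewards, as in the MDP model of Li et al. Our lower bounds use the noise.

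Let $\mathcal H$ be the reproducing kernel Hilbert space of a unit-variance Matérn kernel on $\mathcal X$ with smoothness $\nu>1$.

**Assumption 1.** The MDP belongs to the class $\mathcal M_B$ defined by $\|r_h\|_{\mathcal H}\le B$ and $\|P_hV\|_{\mathcal H}\le B\|V\|_\infty$ for all $h$ and all bounded measurable $V$.

The assumption of Yang et al. (2020) and Li et al. (2023), with constant $B_Q$, implies this one with $B=\max\{4,H\}B_Q$. We take $B$ to exceed a sufficiently large constant. Constants $c,C$ depend only on the kernel and the dimensions unless stated otherwise.

A learner makes an almost surely finite number $N$ of queries and solves one of two tasks.

- **Policy task ($\pi$):** output a possibly randomized policy with $\|V_h^*-V_h^{\hat\pi}\|_\infty\le\epsilon$ for all $h$.
- **Value task ($V$):** output functions with $\|V_h^*-\hat V_h\|_\infty\le\epsilon$ for all $h$.

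The learner is *correct* if it succeeds with probability at least $1-\delta$ on every MDP in $\mathcal M_B$. Throughout, $\epsilon\le1/2$ and $\delta\le1/10$. Li et al. state their guarantee for $h=1$, but their proof controls every step.

## 3 Refinement Algorithms

Both algorithms work backward from $h=H$. Once the policy $\hat\pi$ is fixed after step $h$, a rollout from $(h,s,a)$ gives an unbiased observation of $Q_h^{\hat\pi}(s,a)$ using at most $H$ queries. Set
$$\Lambda=2B^2H,\qquad f=Q_h^{\hat\pi}/\Lambda,\qquad \epsilon'=\epsilon/(H\Lambda).$$
Then $\|f\|_{\mathcal H}\le1$, and the rescaled observations have 1-sub-Gaussian errors.

A *cell* is a closed dyadic cube $D\subseteq\mathcal X$ of side $w\in\{1,\frac12,\frac14,\dots\}$. Let $D^+\subseteq\mathcal X$ be a cube of side $\min\{3w,1\}$ containing all points of $\mathcal X$ within distance $w$ of $D$. Put $k=\lceil\nu+d/2\rceil$ and $\ell=C\log(HB/(\epsilon\delta))$.

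To *fit* $D$, average $\lceil2\ell w^{-2\nu}\rceil$ fresh observations at each point of the regular $(k+1)^d$-point grid of $D^+$. Interpolate the averages by a polynomial $\hat f_D$ of degree at most $k$ in each variable. By Lemma A.1, with high probability all fits satisfy
$$|\hat f_D-f|\le\eta_w,\qquad |\nabla(\hat f_D-f)|\le\eta_w/w\quad\text{on }D^+,\qquad\text{where }\eta_w=C_0w^\nu.\tag{1}$$

The first algorithm keeps the selection rule of AE-LSVI. It replaces global kernel regression and value iteration by these fits and rollouts.

**Algorithm 1 (AE refinement, step $h$).** Fit $\mathcal X$, the only initial leaf. Repeat:

1. Define $\overline V(s)=\max(\hat f_D(s,a)+\eta_w)$ and $\underline V(s)=\max(\hat f_D(s,a)-\eta_w)$. Both maxima range over leaves $D$, with $w$ the side of $D$, and actions with $(s,a)\in D$.
2. Let $W=\sup_s(\overline V(s)-\underline V(s))$. If $W\le\epsilon'$, return $\hat V_h=\Lambda\underline V$ and the actions attaining $\underline V$.
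3. Choose $s$ with $\overline V(s)-\underline V(s)\ge W/2$. Replace the leaf attaining $\overline V(s)$ by its $2^d$ children and fit them.

The second algorithm abandons a state as soon as it can certify an action. It uses the gradient bound in (1), which makes the difference between two nearby actions more accurate than either value.

**Algorithm 2 (Contested-action refinement, step $h$).** Initially all states are open and $\mathcal X$ is the only active cell. For $w=1,\frac12,\dots$:

1. Fit the active cells. For each open $s$, maximize $\hat f_D(s,a)$ over active cells $D\ni(s,a)$. Call the maximum $\hat v(s)$ and a maximizing cell $D_s$.
2. If $2\eta_w\le\epsilon'$, give each open state its maximizing action and stop.
3. Let $A(s)$ consist of the actions with $\hat f_D(s,a)\ge\hat v(s)-2\eta_w$ for some active $D\ni(s,a)$.
4. If $\operatorname{diam}A(s)\le w$, let $\hat a$ maximize $\hat f_{D_s}(s,\cdot)$ on $A(s)$. Close $s$ with $\hat\pi_h(s)=\hat a$ if
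$$\max_{b\in A(s)}\Big\{\hat f_{D_s}(s,b)-\hat f_{D_s}(s,\hat a)+\frac{\eta_w}{w}|b-\hat a|\Big\}\le\epsilon'.\tag{2}$$
5. Split each active cell containing a pair $(s,a)$ with $s$ still open and $a\in A(s)$. The children are the new active cells.

All these sets are semialgebraic, so lexicographic tie-breaking gives measurable policies.

## 4 Theoretical Results

For a continuous $f$, write $\Delta_f(s,a)=\max_bf(s,b)-f(s,a)$. Define the *good* and *contested* pairs at resolution $w$ by
$$\begin{aligned}
\mathcal G_w(f,\epsilon)&=\{(s,a):\ \Delta_f(s,a)+\epsilon\le w^\nu\},\\
\mathcal K_w(f,\epsilon)&=\{(s,a):\ \Delta_f(s,a)+\Delta_f(s,b)+\epsilon\le w^{\nu-1}\min\{w,|a-b|\}\ \text{ for some }b\in\mathcal A\}.
\end{aligned}\tag{3}$$
The right side in the second line is the accuracy with which fits of side $w$ compare $a$ and $b$. We have $\mathcal K_w\subseteq\mathcal G_w$, and both sets are empty when $w^\nu<\epsilon$.

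Let $\#_wE$ count the cells of side $w$ that meet $E$. Set
$$\mathcal C_V(M,\epsilon)=1+\sum_{h,w}\frac{\#_w\mathcal G_w(Q_h^*,\epsilon)}{w^{2\nu}},\qquad
\mathcal C_\pi(M,\epsilon)=1+\sum_{h,w}\frac{\#_w\mathcal K_w(Q_h^*,\epsilon)}{w^{2\nu}}.$$

**Theorem 4.1 (Instance-optimality).** *Let $\bullet$ be either task.*

*(a) Algorithm 1 for $\bullet=V$, and Algorithm 2 for $\bullet=\pi$, is correct. On every $M\in\mathcal M_B$ it satisfies*
$$\mathbb EN\le C(HB)^C\log\frac1{\epsilon\delta}\cdot\mathcal C_\bullet(M,\epsilon).$$

*(b) On every $M\in\mathcal M_{B-1}$, every correct learner satisfies*
$$\mathbb EN\ge\frac{c\,\mathcal C_\bullet(M,\epsilon)}{\log(1/\epsilon)}-H.$$

The proof is in Appendix A.2. Both complexities are $O(H\epsilon^{-2-d/\nu})$, so neither algorithm has a worse exponent than uncertainty sampling. Any method that runs until valid upper and lower bounds on $V^*$ are $\epsilon$-close solves the value task. It must therefore pay $\mathcal C_V$, whatever regression method it uses.

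To compare the two complexities, we add an action cost. Given $\theta_h=(\xi_h,\zeta_h)\in[-1,1]^m\times[-1,1]$ for each $h$, let $M^\theta$ have the transitions of $M$ and the rewards
$$r_h(s,a)+\xi_h\cdot a+\zeta_h|a|^2.$$
If $M\in\mathcal M_{B/2}$, then $M^\theta\in\mathcal M_{B-1}$. The algorithms are not told $\theta$. Below, $\mathbb E_\theta$ is the uniform average, and constants may also depend on $H$ and $B$.

**Theorem 4.2 (Generic separation).** *Let $\nu>2$ and $\alpha=\min\{1,\nu-2\}$. The following hold as $\epsilon\to0$.*

*(a) For every $M\in\mathcal M_{B/2}$,*
$$\mathbb E_\theta\,\mathcal C_V(M^\theta,\epsilon)=\Theta(\epsilon^{-2-n/\nu}),\qquad
\mathbb E_\theta\,\mathcal C_\pi(M^\theta,\epsilon)=\tilde O(\epsilon^{-2-(n-\alpha)/\nu}).$$
*Up to logarithms, both rates also hold for almost every fixed $\theta$, with constants depending on $M$ and $\theta$.*

*(b) Some $M\in\mathcal M_{B/2}$ has $\mathbb E_\theta\,\mathcal C_\pi(M^\theta,\epsilon)=\Omega(\epsilon^{-2-(n-\alpha)/\nu})$.*

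*(c) Linear costs alone do not give the saving. Some $M\in\mathcal M_{B/2}$ has $\mathcal C_\pi(M^\theta,\epsilon)=\Omega(\epsilon^{-2-n/\nu})$ for all small $\xi$ when $\zeta=0$.*

The proof is in Appendix A.3. For $\nu\ge3$, the saving is a full state dimension, which is the codimension of a surface across which the optimal action jumps. In particular, when $n=1$ and $\nu\ge3$, a uniformly near-optimal policy generically costs $\tilde O(\epsilon^{-2})$ queries, in any fixed action dimension. The lower bounds in Theorem 4.2 use only step 1, so they also apply when accuracy is required only at $h=1$.

## 5 Application to Offline Contextual Bayesian Optimization

The case $H=1$ is the setting of Char et al. (2019), and Theorem 4.1 characterizes its complexity on each instance. Here we also show that the saving requires a change in *sampling*. Put $z=a-\frac12\mathbf 1$ and define
$$g_1(s,a)=(s_1-\tfrac12)z_1-z_1^4-\sum_{i\ge2}z_i^2,\qquad \Theta_0=[-0.01,0.01]^m\times[0.01,0.02].$$

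**Proposition 5.1.** *Let $H=1$. Consider correct policy learners with arbitrary stopping and output rules.*

*(a) Suppose $M\in\mathcal M_{B-1}$ has a context with two optimal actions. A learner that follows the queries of Algorithm 1, with its stopping test removed, needs $\mathbb EN=\tilde\Omega(\epsilon^{-2-n/\nu})$.*

*(b) Let the base reward be $g_1$ and let $\theta$ be uniform on $\Theta_0$. A learner whose query sequence is chosen independently of the observations needs $\Omega(\epsilon^{-2-d/\nu})$ queries on average.*

The proof is in Appendix A.4. For $\nu\ge3$, the family in (b) separates three ways of identifying a policy:

| Sampling rule | Average number of queries |
|---|---|
| Fixed in advance, including uncertainty sampling | $\Omega(\epsilon^{-2-(n+m)/\nu})$ |
| Largest value uncertainty (Algorithm 1) | $\tilde\Theta(\epsilon^{-2-n/\nu})$ |
| Contested actions (Algorithm 2), which is optimal | $\tilde\Theta(\epsilon^{-2-(n-1)/\nu})$ |

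## 6 Related Work

Kernel value iteration was analyzed by Yang et al. (2020) and adapted to uniform guarantees by Li et al. (2023). Yeh et al. (2023) and Kayal et al. (2025) attain the exponent $2+d/\nu$ in discounted and reward-free models, matching the worst-case lower bound of Scarlett et al. (2017). Hu and Simchi-Levi (2026) determine the minimax online regret for Sobolev kernels. These are all worst-case results. Instance-dependent bounds with a simulator are known for tabular MDPs (Zanette et al., 2019; Al Marjani and Proutiere, 2021). Recent work on active context selection treats average performance in linear or finite models (Brunskill et al., 2026; Shahverdikondori et al., 2026).

Counting near-optimal cells is the idea behind zooming (Kleinberg et al., 2008; Slivkins, 2014), certified Lipschitz optimization (Bachoc et al., 2021; Zhao, 2026), and local rates for smooth optimization (Wang et al., 2018). Closest to our setting, Shekhar and Javidi (2022) give instance-dependent regret bounds for Matérn bandits, with upper and lower complexities that generally differ. Our value results adapt these arguments and serve as a benchmark. The new elements are the characterization by contested pairs and the bound on their generic size.

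Decisions are known to be easier than values under additional structure. Examples include strongly concave objectives (Polyak and Tsybakov, 1990), classification with margins (Castro and Nowak, 2008), and control under growth and margin conditions (Wang et al., 2026). Russo et al. (2026) separate maximizer localization from value estimation in a Bayesian model. Our separation is uniform over states and allows ties, degenerate maxima and boundary optima.

We borrow backward rollouts from Bagnell et al. (2003) and the estimation of action differences from Soare et al. (2014). Averaging over perturbations follows Spielman and Teng (2004). Lemma A.4 is inspired by the sliding-paraboloid method for elliptic equations (Savin, 2007).

## 7 Conclusion

Uniform value estimation is governed by near-optimal pairs, and uniform policy identification by contested pairs. Sampling the largest value uncertainty is optimal for the first task, but for $\nu>2$ the second is generically cheaper by a power of $\epsilon$. Our results concern query counts. We do not claim computational efficiency or sharp horizon dependence, and the degree of the factor $(HB)^C$ depends on $d$ and $\nu$. We have not shown that AE-LSVI with its original global confidence bounds attains $\mathcal C_V$.

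## A Appendix

### A.1 Auxiliary Results

The space $\mathcal H$ is norm-equivalent to $W^{\nu+d/2,2}(\mathcal X)$ (Kanagawa et al., 2018). Sobolev embedding (Triebel, 1983), polynomial approximation (Dupont and Scott, 1980) and scaling give three standard facts.

- **(S1)** On each cube in $\mathcal X$ of side $t$, some polynomial $p$ of degree at most $k$ satisfies $|f-p|+t|\nabla(f-p)|\le C\|f\|_{\mathcal H}t^\nu$.
- **(S2)** If $\nu>2$, then $\|f\|_{C^2}\le C\|f\|_{\mathcal H}$, and $\nabla^2f$ has modulus of continuity at most $C\|f\|_{\mathcal H}t^\alpha\log(2+1/t)$.
- **(S3)** Let $\chi(t)=e^{-1/(1-t^2)}$ for $0\le t<1$, and $\chi(t)=0$ for $t\ge1$. For $x_0\in\mathbb R^d$ and $u\le1$, we have $\|\chi(|\cdot-x_0|/u)\|_{\mathcal H}\le Cu^{-\nu}$.

We also use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1), whose chain-rule proof applies to any query space. If an event $E$ is determined by an almost surely finite stopping time, the expected sum under $M$ of the per-query divergences from $M$ to $M'$ up to that time is at least $\mathrm{kl}(\mathbb P_M(E),\mathbb P_{M'}(E))$.

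Let $w_*$ be the largest dyadic $w$ with $4\eta_w\le\epsilon'$. Neither algorithm fits a cell smaller than $w_*$. For Algorithm 2 this follows from step 2. For Algorithm 1, the selected leaf satisfies
$$\epsilon'/2<W/2\le\overline V(s)-\underline V(s)\le2\eta_w.\tag{4}$$

**Lemma A.1.** *For suitable constants in $\eta_w$ and $\ell$, (1) holds for all fits at all steps with probability at least $1-\delta w_*^{d+2\nu}$.*

*Proof.* Conditionally on the past, each grid average has error above $w^\nu$ with probability at most $2e^{-\ell}$. There are at most $CHw_*^{-d}$ averages, and $w_*\ge c(\epsilon')^{1/\nu}$. A union bound gives the stated probability that no such error occurs.

On this event, the averages differ by at most $Cw^\nu$ from the polynomial $p$ given by (S1) on $D^+$. Interpolation reproduces $p$. By scaling, it maps grid values bounded by $e$ to a polynomial bounded by $Ce$ with gradient bounded by $Ce/w$. This proves (1). ∎

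For $K\ge1$, let $\mathcal G_w^K$ and $\mathcal K_w^K$ be the sets in (3) with the right sides multiplied by $K$.

**Lemma A.2.** *For $\mathcal E=\mathcal G$ or $\mathcal K$, and any fixed $f$ and $\epsilon$,*
$$\sum_ww^{-2\nu}\#_w\mathcal E_w^K\le CK^{(d+2\nu)/(\nu-1)}\Big(1+\sum_ww^{-2\nu}\#_w\mathcal E_w\Big).$$

*Proof.* Let $L$ be the smallest power of two with $L^{\nu-1}\ge K$. If $Lw\le1$, then $\mathcal E_w^K\subseteq\mathcal E_{Lw}$, so $\#_w\mathcal E_w^K\le L^d\#_{Lw}\mathcal E_{Lw}$. The scales with $Lw>1$ contribute at most $CL^{d+2\nu}$. ∎

**Lemma A.3.** *There is a constant $L$ with the following property. Run a correct learner on $M\in\mathcal M_{B-1}$, and suppose $\mathbb P(N\le T)\ge3/4$, where $T=\infty$ is allowed. Let $Lw\le1$. Take $x\in\mathcal K_w(Q_h^*,\epsilon)$ for the policy task, or $x\in\mathcal G_w(Q_h^*,\epsilon)$ for the value task. Among the first $\min\{N,T\}$ queries, the expected number at step $h$ within distance $2Lw$ of $x$ is at least $cw^{-2\nu}$.*

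*Proof.* Write $x=(s,a)$, $u=Lw$ and $\Delta=\Delta_{Q_h^*}$. For the policy task, take $b$ from (3) and set $e=(b-a)/|b-a|$. For the value task, let $e$ be any unit vector. Define
$$\varphi=c_1u^\nu\chi(|\cdot-x_0|/u),\qquad x_0=(s,\,a-ue/2).$$
By (S3), a small constant $c_1$ gives $\|\varphi\|_{\mathcal H}\le1$. Thus replacing $r_h$ by $r_h\pm\varphi$ gives MDPs $M^\pm\in\mathcal M_B$. Their optimal $Q$-functions at step $h$ are $Q_h^*\pm\varphi$. We claim that no output is valid for both if $L$ is large enough.

For the value task, $\varphi\ge0$ and $\varphi(x)\ge3w^\nu$. The optimal values at $(h,s)$ therefore differ by at least $3w^\nu-\Delta(x)\ge3\epsilon$.

For the policy task, the inequality $\chi(\frac12)-\chi(\frac12+t)\ge c\min\{1,t\}$ and $\nu>1$ give
$$\varphi(s,a)-\varphi(s,b)\ge cu^{\nu-1}\min\{u,|a-b|\}\ge3w^{\nu-1}\min\{w,|a-b|\}.$$
Compare any policy at $(h,s)$ with action $a$ in $M^+$ and with action $b$ in $M^-$. When the two comparisons are added, the policy's averages of $\varphi$ cancel. Its two losses therefore sum to at least
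$$\varphi(s,a)-\varphi(s,b)-\Delta(s,a)-\Delta(s,b)\ge3\epsilon.$$
This proves the claim.

For one of the signs, the event that $N\le T$ and the output is invalid for $M^\pm$ now has probability at least $3/8$ under $M$. It has probability at most $1/10$ under $M^\pm$. Only queries at step $h$ within $2u$ of $x$ distinguish the two models, and each has divergence at most $\|\varphi\|_\infty^2/2\le Cw^{2\nu}$. Change of measure completes the proof. ∎

### A.2 Proof of Theorem 4.1

**Lower bound.** Fix $h$ and $w\le1/L$. Choose one point of the relevant set in each cell that meets it. The balls in Lemma A.3 overlap at most $C$ times. Hence the $(h,w)$ term of $\mathcal C_\bullet$ is at most $C$ times the expected number of queries at step $h$.

There are $O(\log(1/\epsilon))$ nonempty scales, and those with $w>1/L$ contribute $O(1)$ per step. Thus $\mathcal C_\bullet\le CH+C\log(1/\epsilon)\,\mathbb EN$, which gives (b).

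For the upper bound, assume (1), fix a step, and write $\Delta=\Delta_f$.

**Algorithm 1.** We have $\underline V(s)\le f(s,\hat\pi_h(s))\le\max_af(s,a)\le\overline V(s)$. So on stopping, both the value and the action are $\epsilon'$-accurate for $f$. The optimistic pair in a selected leaf satisfies $\Delta(s,a)\le\overline V(s)-f(s,a)\le2\eta_w$. By (4), every split cell therefore meets $\mathcal G_w^{6C_0}(f,\epsilon')$.

**Algorithm 2: correctness.** Suppose all optimal pairs of an open state $s$ lie in active cells, as they do initially. Then $|\hat v(s)-\max_af(s,a)|\le\eta_w$. Consequently $A(s)$ contains every optimal action $a^*$, and $\Delta(s,\cdot)\le4\eta_w$ on $A(s)$. Step 5 thus preserves the supposition.

An action assigned in step 2 has gap at most $2\eta_w\le\epsilon'$. In step 4, $\{s\}\times A(s)$ lies in the convex set $D_s^+$. Put $g=\eta_w/w$. By (1), the fit estimates $f(s,b)-f(s,\hat a)$ within $g|b-\hat a|$ for all $b\in A(s)$. Taking $b=a^*$ in (2) gives $\Delta(s,\hat a)\le\epsilon'$.

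**Algorithm 2: split cells.** Suppose $s$ remains open after step 4, so that $\epsilon'<2\eta_w$. There are two cases.

If $\operatorname{diam}A(s)>w$, every $a\in A(s)$ has a partner $b\in A(s)$ with $|a-b|>w/2$. Then
$$\Delta(s,a)+\Delta(s,b)+\epsilon'\le10\eta_w\le20g\min\{w,|a-b|\}.$$

Otherwise (2) fails at some $b$. Let $t\le w$ be the diameter of $\{a^*,\hat a,b\}$. Since $\hat a$ maximizes the fit, $\Delta(s,\hat a)\le gt$. The failure of (2) gives
$$\epsilon'<\Delta(s,\hat a)-\Delta(s,b)+2gt,$$
so $\Delta(s,b)+\epsilon'\le3gt$. The gaps of the two actions at distance $t$, together with $\epsilon'$, therefore sum to at most $4gt$.

In both cases, every point of $\{s\}\times A(s)$ is within $w$ of $\mathcal K_w^{20C_0}(f,\epsilon')$. Hence at most $C\#_w\mathcal K_w^{20C_0}(f,\epsilon')$ cells of side $w$ are split.

**Combining the steps.** Each step adds at most $\Lambda\epsilon'=\epsilon/H$ to the error. Backward induction proves correctness and gives $0\le Q_h^*-Q_h^{\hat\pi}\le\epsilon$. It follows that $\Delta_{Q_h^*}\le\Lambda\Delta_f+\epsilon$. For $\mathcal E=\mathcal G$ or $\mathcal K$, this implies
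$$\mathcal E_w^K(f,\epsilon')\subseteq\mathcal E_w^{3H\Lambda K}(Q_h^*,\epsilon).$$
A split costs at most $CH\ell w^{-2\nu}$ queries, so Lemma A.2 gives the bound in (a) on the event (1).

The total cost never exceeds $CH^2\ell w_*^{-d-2\nu}$. By Lemma A.1, the failure event adds at most $CH^2\ell$ to the expectation. ∎

### A.3 Proof of Theorem 4.2

Constants in this subsection may depend on $H$ and $B$. The main step shows that, once a cell contains a good pair, a little extra concavity around it removes all its contested pairs.

**Lemma A.4.** *Let $\nu>2$ and $\|f_0\|_{\mathcal H}\le\Lambda$. Put $f=f_0+\xi\cdot a+\zeta|a|^2$, with $(\xi,\zeta)$ uniform on $[-1,1]^{m+1}$. For $w\le1/32$,*
$$\mathbb E\,\#_w\mathcal G_w(f,\epsilon)\le Cw^{-n},\qquad
\mathbb E\,\#_w\mathcal K_w(f,\epsilon)\le Cw^{-n}\Big(\frac{w^{2\nu-2}}{\epsilon}+w^\alpha\log^2\frac1w\Big).$$

*Proof.* **Step 1: coordinates.** Fix a cell $D$ with action intervals $J_1,\dots,J_m$, and let $t_i=\operatorname{dist}(J_i,\{0,1\})$. Call $i$ *free* if $t_i\ge8w$, and *pinned* otherwise. Let $q$ be the number of free coordinates, and put
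$$t_D=\min\big(\{1/4\}\cup\{t_i:i\text{ free}\}\big),\qquad \gamma=4w/t_D\in[16w,1/2].$$
For free $i$, let $o_i$ be the midpoint of $J_i$. For pinned $i$, let $o_i$ be the nearer endpoint of $[0,1]$. Define
$$\phi(a)=|a-o|^2+\sum_{i\text{ pinned}}|a_i-o_i|.$$
On $\mathcal A$, this is $|a|^2$ plus an affine function. A volume-preserving shear $(\xi,\zeta)\mapsto(\xi',\zeta)$ therefore gives
$$f=f_0+\xi'\cdot a+\zeta\phi+\text{constant},\qquad|\xi'_i|\le4.$$

**Step 2: a touching paraboloid.** Suppose $(s,a)\in D\cap\mathcal G_w(f,\epsilon)$. Put $\mu=w^{\nu-2}$, and let $y$ maximize $f(s,\cdot)-\mu|\cdot-a|^2$ on $\mathcal A$. Since $\mu|y-a|^2\le\Delta_f(s,a)\le w^\nu$, we have $|y-a|\le w$. Set
$$p=\nabla_af(s,y)-2\mu(y-a).$$
Maximality and Taylor's formula give
$$p\cdot v+\int_0^1(1-t)\,v^\top\nabla_a^2f(s,y+tv)\,v\,dt\le\mu|v|^2\qquad\text{whenever }y+v\in\mathcal A.\tag{5}$$
For free $i$, the coordinate $y_i$ is interior, so $p_i=0$. By (S2), this confines $\xi'_i$ to an interval of length $Cw$ that depends only on $f_0$ and $D$. Hence $D$ meets $\mathcal G_w$ with probability at most $Cw^q$. At most $Cw^{-n-q}$ cells have $q$ free coordinates, which proves the first bound.

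**Step 3: extra concavity.** Put
$$g=w^{\nu-1},\qquad\kappa=5g^2/\epsilon,\qquad\lambda_D=\kappa+C_1\gamma^\alpha\log(1/w),$$
where $C_1$ is large. Let $\tilde f$ correspond to admissible parameters $(\xi',\zeta-\lambda)$ with $\lambda\ge\lambda_D$. We show that $D$ does not meet $\mathcal K_w(\tilde f,\epsilon)$.

Suppose it does, at $(\tilde s,\tilde a)$. This pair is good, so Step 2 gives corresponding $\tilde y$ and $\tilde p$. Both $p$ and $\tilde p$ vanish in the free coordinates.

Consider a pinned coordinate with $o_i=0$; the case $o_i=1$ is symmetric. Since $y_i\le9w<1$, we have $-C\le p_i\le0$. Since $\partial_i\phi\ge1$, (S2) and the choice of $C_1$ give
$$\tilde p_i\le p_i+Cw-\lambda<p_i/(1-\gamma)\le0.$$
This forces $\tilde y_i=0$. Thus, for any $b\in\mathcal A$ and $v=b-\tilde y$,
$$\tilde p\cdot v\le p\cdot v/(1-\gamma).\tag{6}$$

Next, $y+(1-\gamma)v\in\mathcal A$. A coordinate pinned at zero lies in $[0,9w+1-\gamma]\subseteq[0,1]$. A free coordinate equals
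$$(1-\gamma)b_i+\gamma\tilde y_i+(y_i-\tilde y_i).$$
The first two terms give a point at distance at least $\gamma(t_D-w)\ge3w$ from both endpoints, and $|y_i-\tilde y_i|\le3w$.

Apply (5) to $(1-\gamma)v$ and divide by $(1-\gamma)^2$. For $t\in[0,1]$, the points $(s,y+t(1-\gamma)v)$ and $(\tilde s,\tilde y+tv)$ are within $C\gamma$ of each other. Also $\nabla_a^2\tilde f=\nabla_a^2f-2\lambda I$. Using (6), (S2) and $\mu\le\gamma^\alpha$, we obtain
$$\tilde p\cdot v+\int_0^1(1-t)\,v^\top\nabla_a^2\tilde f(\tilde s,\tilde y+tv)\,v\,dt
\le\big(\mu+C\gamma^\alpha\log(1/w)-\lambda\big)|v|^2\le-\kappa|v|^2.$$
Because $|\nabla_a\tilde f(\tilde s,\tilde y)-\tilde p|\le2\mu w=2g$, it follows that
$$\Delta_{\tilde f}(\tilde s,b)\ge\kappa|b-\tilde y|^2-2g|b-\tilde y|\qquad\text{for all }b\in\mathcal A.$$
By the triangle inequality through $\tilde y$, every $b$ then satisfies
$$g|\tilde a-b|-\Delta_{\tilde f}(\tilde s,\tilde a)-\Delta_{\tilde f}(\tilde s,b)\le2\max_{t\ge0}(3gt-\kappa t^2)=\frac{9g^2}{2\kappa}<\epsilon.$$
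This contradicts $(\tilde s,\tilde a)\in\mathcal K_w(\tilde f,\epsilon)$.

**Step 4: counting.** The parameters for which $D$ meets $\mathcal K_w$ form a closed set. By Step 3, its section at each $\xi'$ has diameter at most $\lambda_D$. By Step 2, its projection onto $\xi'$ has volume at most $Cw^q$. Its probability is therefore at most $Cw^q\lambda_D$.

Finally,
$$\gamma^\alpha\le(16w)^\alpha+\sum_{i\text{ free}}(4w/t_i)^\alpha,\qquad w\sum_{j=1}^{1/w}j^{-\alpha}\le Cw^\alpha\log(1/w).$$
Each $t_i$ is a multiple of $w$. Summing $Cw^q\lambda_D$ over cells gives the second bound. ∎

**Part (a).** In $M^\theta$,
$$Q_h^*=(r_h+P_hV_{h+1}^*)+\xi_h\cdot a+\zeta_h|a|^2.$$
The term in parentheses depends only on the parameters of later steps. Condition on them and apply Lemma A.4. Scales above $1/32$ contribute $O(1)$. The remaining sums over $w\ge\epsilon^{1/\nu}$ are dominated by the finest scale, where $w^{2\nu-2}/\epsilon\le Cw^{\nu-2}\le Cw^\alpha$. This proves both upper bounds in expectation.

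If $U(\epsilon)$ denotes either bound, then $\sum_jj^{-2}\mathcal C_\bullet(M^\theta,2^{-j})/U(2^{-j})$ has finite mean, so it is finite almost everywhere. Monotonicity of $\mathcal C_\bullet$ in $\epsilon$ gives the upper bounds for fixed $\theta$.

From now on, let $w$ be the smallest dyadic number with $w^\nu\ge2\epsilon$. The set $\mathcal G_w(Q_1^*,\epsilon)$ contains an optimal pair for every state. Hence $\mathcal C_V\ge w^{-n-2\nu}$ for every MDP, which completes (a).

**Parts (b) and (c).** Send all transitions to one fixed state, and set the base rewards after step 1 to zero. Then $Q_1^*$ is the perturbed first reward plus a constant. Write $(\xi,\zeta)$ for $\theta_1$, so that subscripts now denote coordinates.

First take $r_1=g_1$ and $(\xi,\zeta)\in\Theta_0$. There are two optimal actions, as follows:
$$s_1=\tfrac12-\xi_1-\zeta,\qquad z_1=\pm\sqrt{\zeta/2},\qquad z_i=\frac{\xi_i+\zeta}{2-2\zeta}\quad(i\ge2).\tag{7}$$
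Here $s_2,\dots,s_n$ are arbitrary. For small $\epsilon$ these pairs are contested, so $\#_w\mathcal K_w\ge w^{-(n-1)}$. This proves (b) for $\nu\ge3$.

Next take $r_1=(s_1-\frac12)a_1$, with $|\xi_1|\le\frac14$ and $-w^{\nu-2}/8\le\zeta\le0$. For each $a_1\in[0,1]$, choose $s_1=\frac12-\xi_1-2\zeta a_1\in[0,1]$. As a function of the first action coordinate $b_1$, the objective is $\zeta(b_1-a_1)^2$ plus a constant. So $a_1$ extends to an optimal action, and moving it by $w$ costs at most $w^\nu/8$. This optimal pair is contested.

Thus $\mathcal K_w$ projects onto all values of $(a_1,s_2,\dots,s_n)$, and $\#_w\mathcal K_w\ge w^{-n}$. Taking $\zeta=0$ proves (c). The stated parameter range has probability at least $cw^{\nu-2}$, which proves (b) for $2<\nu<3$. ∎

### A.4 Proof of Proposition 5.1

Keep the scale $w\asymp\epsilon^{1/\nu}$ from above.

**(a)** Suppose Algorithm 1 selects a cell of side $u$ within its first $T$ queries. At that moment $W\le4\eta_u$. At any state, the leaf attaining $\underline V(s)$ has a side $v$ with $2\eta_v\le W$. Since $\nu>1$ and sides are dyadic, $v\le u$. At least $u^{-n}$ such leaves have already been fitted, so $T\ge u^{-n-2\nu}$.

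Therefore the first $T$ queries involve only cells of side at least $u_T=\frac12T^{-1/(n+2\nu)}$. Take $T=\lceil4\,\mathbb EN\rceil$. If $u_T\le w$, the claim follows.

Otherwise, a ball of radius $2Lw$ meets $O(1)$ enlarged cells at each scale in use, so it receives at most $C\ell u_T^{-2\nu}$ of these queries. For small $\epsilon$, a tied optimal pair belongs to $\mathcal K_w$. Lemma A.3 gives $\ell u_T^{-2\nu}\ge cw^{-2\nu}$, and hence $T=\tilde\Omega(w^{-n-2\nu})$.

**(b)** Let $\bar N$ be the average number of queries, and put $T=\lceil12\bar N\rceil$. Draw $s_2,\dots,s_n$ uniformly, and let $x$ be the pair in (7) with the positive sign. On $\Theta_0$, the map $(\xi,\zeta)\mapsto(s_1,z)$ has a Lipschitz inverse. Hence $x$ has a bounded density on $\mathcal X$. It is also independent of the query sequence. On average, at most $CTw^d$ of the first $T$ queries lie within $2Lw$ of $x$.

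By Markov's inequality, some choice of $(\theta,s_2,\dots,s_n)$ has both $\mathbb EN\le3\bar N$ and an expected count of at most $3CTw^d$. For that choice, $\mathbb P(N\le T)\ge3/4$. Lemma A.3 gives $Tw^d\ge cw^{-2\nu}$, so $\bar N=\Omega(\epsilon^{-2-d/\nu})$. ∎
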